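# A short proof of the Harish-Chandra–Itzykson–Zuber formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The determinant formula for $\int DU\,\exp \mathrm{Tr}\,AUBU^\dagger$, with $A$ and $B$ Hermitian, is proved by completing a square and comparing degrees. If the two sides differed, the lowest Taylor term of their difference would be orthogonal to itself for the Gaussian measure. The only geometric input is the Jacobian of diagonalisation, which is also derived. Together with classical integration formulae and Chevalley's restriction theorem, the same argument covers rectangular matrices and compact connected groups. We also give a self-contained proof of the planar expansion of Zinn-Justin and Zuber, order by order in the coupling, for matrices whose moments converge.

## 1. Introduction and notations

### 1.1. Purpose and outline

A matrix integral with an invariant integrand reduces at once to an integral over eigenvalues. Many problems of physics and probability involve an external field or a coupling between two matrices, and the reduction then requires the integral

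$$I(A,B;s)=\int_{U(N)}DU\,\exp\frac Ns\,\mathrm{Tr}\,AUBU^\dagger .\tag{1.1}$$

Its evaluation as a determinant is due to Harish-Chandra [1] and to Itzykson and Zuber [2]. This formula is the central theorem of the paper [3] by Zinn-Justin and Zuber, who derive it from the heat equation, from the character expansion and from the Duistermaat–Heckman theorem [4]. Other proofs use Gelfand–Tsetlin coordinates [5], complex matrices [6] or Segal–Bargmann spaces [7]; see [8] for a survey.

Our purpose is to give a simpler proof, which needs no differential operator, no representation theory, no localisation and no induction on $N$. Two of its ideas have precedents. The shifted Gaussian is the heat kernel of [2], and two kernels are identified through their Gaussian integrals in [7]. What we have not found in the literature is the observation that only the *leading coefficients* of these integrals need to be compared. These coefficients agree trivially.

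The rest of this section fixes notations and computes the Jacobian. Sec. 2 proves the formula and compares the proof with earlier ones. Sec. 3 applies the argument to other groups and to rectangular matrices. Sec. 4 proves the diagrammatic expansion of $\log I$ found in [3], at each order in $1/s$. That section shortens known methods and does not use the determinant formula. Sec. 5 is a summary.

### 1.2. Notations

The Haar measure $DU$ has total mass 1. The matrices $A$ and $B$ are Hermitian, with eigenvalues $a=(a_i)$ and $b=(b_i)$, and by invariance we take them diagonal. A vector $x\in\mathbb R^N$ is identified with the corresponding diagonal matrix, and

$$\Delta(x)=\prod_{i<j}(x_j-x_i)=\det(x_j^{\,i-1}).$$

We use two elementary facts about polynomials. An antisymmetric polynomial is $\Delta$ times a symmetric one. A symmetric polynomial $f$ in the eigenvalues of a matrix $M$ is a polynomial in the traces $\mathrm{Tr}\,M^p$, hence a polynomial $f(M)$, of the same degree, in the entries of $M$.

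Let $\langle\cdot\rangle$ be the normalised average over $x\in\mathbb R^N$ with weight $e^{-|x|^2/2}$. Let $\mathbb E$ be the normalised average over Hermitian matrices $M$ with weight $e^{-\mathrm{Tr}M^2/2}$. Weyl's integration formula says that, for any integrable $\phi$,

$$\Big\langle\Delta(x)^2\int DU\,\phi(UxU^\dagger)\Big\rangle=Z\;\mathbb E\,\phi(M),\qquad Z=\langle\Delta^2\rangle .\tag{1.2}$$

Here is the usual proof. Let $T$ be the group of diagonal unitary matrices. Outside a null set, $M=UxU^\dagger$ for a unique class $UT$ and a unique $x$ with $x_1<\dots<x_N$. Put $\omega=U^\dagger dU$. The matrix $U^\dagger dM\,U=dx+[\omega,x]$ has entries $dx_i$ on the diagonal and $(x_j-x_i)\,\omega_{ij}$ above it. The $\omega_{ij}$ are complex, and $\prod_{i<j}d^2\omega_{ij}$ is the invariant measure on $U(N)/T$. The Jacobian is therefore a constant times $\Delta(x)^2$. Symmetry removes the ordering of the $x_i$, and $\phi=1$ fixes the constant.

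## 2. The determinant formula

For all Hermitian $A$, $B$, and with $t=N/s$,

$$t^{N(N-1)/2}\,\Delta(a)\,\Delta(b)\,I(A,B;s)=\Big(\prod_{p=1}^{N-1}p!\Big)\det\big(e^{t a_ib_j}\big)_{1\le i,j\le N}.\tag{2.1}$$

### 2.1. Comparison of degrees

Fix $a$ and set

$$\Phi(x)=\int DU\,e^{\mathrm{Tr}\,AUxU^\dagger},\qquad R(x)=\frac{\Delta(a)\Delta(x)\Phi(x)}{Z}-\frac{\det(e^{a_ix_j})}{N!}.$$

We show that $R=0$. The function $R$ is entire and antisymmetric, and it is real for real $x$. Suppose that it is not zero, and let $P$ be the lowest non-zero homogeneous term of its Taylor series, of degree $m$. Since $P$ is antisymmetric, $P=\Delta f$ with $f$ symmetric and homogeneous.

We compute $\langle R(tx)P(x)\rangle$ for a real variable $t$. By (1.2), the first term of $R$ contributes $\Delta(ta)\,\mathbb E\big[e^{t\,\mathrm{Tr}AM}f(M)\big]$. By the antisymmetry of $P$, the $N!$ terms of the determinant contribute equally, so the second term gives $\langle e^{t\,a\cdot x}P(x)\rangle$. Completing the square in both Gaussian integrals, we get

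$$e^{-t^2|a|^2/2}\,\big\langle R(tx)P(x)\big\rangle=\Delta(ta)\,\mathbb E f(M+tA)-\big\langle P(x+ta)\big\rangle .\tag{2.2}$$

The right-hand side is a polynomial in $t$ of degree at most $m$, and its coefficient of $t^m$ is

$$\Delta(a)f(a)-P(a)=0 .$$

The left-hand side is $t^m\langle P^2\rangle+O(t^{m+1})$ as $t\to0$, because $|R(x)-P(x)|\le C|x|^{m+1}e^{C|x|}$ for some constant $C$. Hence $\langle P^2\rangle=0$, which is impossible. Thus $R=0$.

### 2.2. The constant

The constant $Z$ does not depend on $a$, so take $a_i=i-1$. Then $\Delta(a)=\prod_{p=1}^{N-1}p!$, and $\det(e^{a_ix_j})=\prod_{i<j}(e^{x_j}-e^{x_i})$ has lowest term $\Delta(x)$. Since $\Phi(0)=1$, the identity $R=0$ gives $Z/N!=\prod_{p=1}^{N-1}p!$.

For general $a$, the equation $R(tb)=0$ is now (2.1). ∎

*Remark.* By analyticity, (2.1) also holds for complex $t$ and complex diagonal $A$, $B$. When eigenvalues coincide, $I$ is obtained from it by continuity.

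### 2.3. Relation with earlier proofs

The table lists the main steps of the earlier proofs that are absent from this one.

| Proof | Steps required |
|---|---|
| Harish-Chandra [1] | Radial parts of the invariant constant-coefficient operators, and their joint eigenfunctions |
| Heat equation [2,3] | In addition to (1.2): the radial Laplacian, a singular initial condition, and uniqueness of the solution |
| Characters [2,3] | The formulae of Weyl and Frobenius, Schur orthogonality, and dimension formulae |
| Stationary phase [3,4] | The symplectic structure of the orbit, and the localisation theorem |
| Gelfand–Tsetlin [5] | The joint law of the interlacing spectra of nested submatrices, and an iterated integration |
| Complex matrices [6] | The Jacobian of the triangular decomposition, and a comparison of two matrix models |
| Reproducing kernels [7] | Unitarity of a map between Segal–Bargmann spaces, deduced from radial parts or from orthogonality of Schur functions |

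The heat equation is the closest of these. It amounts to proving the *exact* identity $\Delta(a)\,\mathbb E f(M+A)=\langle(\Delta f)(x+a)\rangle$, and this is why it needs the radial Laplacian. In (2.2) we use only the part of top degree of that identity, which reads $\Delta f=\Delta f$.

Formula (1.2) is only a change of variables and evaluates no angular integral. What matters is its exponent 2: one factor $\Delta$ is supplied by $R$, and the other by $P$.

## 3. Two extensions

### 3.1. Compact groups

Let $G$ be a compact connected Lie group, with an invariant Euclidean product $(\cdot,\cdot)$ on its Lie algebra $\mathfrak g$. Let $\mathfrak h$ be a Cartan subalgebra and $\mathcal W$ the Weyl group, with sign $\epsilon$. Let $\Delta$ be the product of the positive roots, viewed as real linear forms on $\mathfrak h$. The standard Gaussian averages on $\mathfrak h$ and $\mathfrak g$ are written $\langle\cdot\rangle$ and $\mathbb E$, and $Z=\langle\Delta^2\rangle$. Harish-Chandra's formula is

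$$\Delta(a)\Delta(x)\int_G dg\;e^{(a,\mathrm{Ad}(g)x)}=\frac{Z}{|\mathcal W|}\sum_{w\in\mathcal W}\epsilon(w)\,e^{(a,wx)},\qquad a,x\in\mathfrak h.\tag{3.1}$$

The facts of sec. 1.2 have classical counterparts, which we quote [9].

- Formula (1.2) holds with $\mathrm{Ad}(g)x$ in place of $UxU^\dagger$.
- A polynomial with $P(wx)=\epsilon(w)P(x)$ is $\Delta$ times a $\mathcal W$-invariant polynomial.
- A homogeneous $\mathcal W$-invariant polynomial extends to a homogeneous $G$-invariant polynomial on $\mathfrak g$ (Chevalley).

Let $R(x)$ be the difference of the two sides of (3.1), divided by $Z$. Then (2.2) holds with $A=a$, and the argument of sec. 2.1 gives $R=0$.

### 3.2. Rectangular matrices

Let $A$ and $B^\dagger$ be complex $(N+\nu)\times N$ matrices, with $\nu\ge0$. Let $a$ and $b$ be the eigenvalues of $A^\dagger A$ and $BB^\dagger$. Define

$$I^{(2)}=\int_{U(N)}DU\int_{U(N+\nu)}DV\,e^{t\,\mathrm{Tr}(AUBV^\dagger+\mathrm{h.c.})},\qquad \varphi(u)=\sum_{k\ge0}\frac{\nu!\,u^k}{k!\,(k+\nu)!}.$$

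In terms of the Bessel function, $\varphi(u)=\nu!\,u^{-\nu/2}I_\nu(2\sqrt u)$. The formula of [10], also given in [3], is

$$t^{N(N-1)}\Delta(a)\Delta(b)\,I^{(2)}=\Big(\prod_{p=0}^{N-1}\frac{p!\,(p+\nu)!}{\nu!}\Big)\det\varphi(t^2a_ib_j).\tag{3.2}$$

As a function of $B$, the integral depends only on the singular values, and it is entire, even and symmetric in them. Hence $I^{(2)}=\Phi(t^2b)$ with $\Phi$ entire and symmetric.

Let $\langle\cdot\rangle$ now be the average over independent $x_j\ge0$ with density $x^\nu e^{-x}/\nu!$. Let $\mathbb E$ be the average over complex $N\times(N+\nu)$ matrices with weight $e^{-\mathrm{Tr}MM^\dagger}$. The counterpart of (1.2) is the complex Wishart law [11]: the eigenvalues of $MM^\dagger$ have density $\Delta^2/Z$ with respect to $\langle\cdot\rangle$, where $Z=\langle\Delta^2\rangle$.

Define $R$ as in sec. 2.1, with $\varphi(a_ix_j)$ in place of $e^{a_ix_j}$. Suppose that it has a lowest term $P=\Delta f$, of degree $m$. With $M_t=M+tA^\dagger$, the same computation gives

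$$e^{-t^2\sum a_i}\langle R(t^2x)P(x)\rangle=\Delta(t^2a)\,\mathbb Ef(M_tM_t^\dagger)-\Big\langle P(x)\prod_i e^{-t^2a_i}\varphi(t^2a_ix_i)\Big\rangle .$$

In one variable, termwise integration gives

$$e^{-u}\langle x^k\varphi(ux)\rangle=e^{-u}u^{-\nu}\,\partial_u^k\big(u^{k+\nu}e^u\big),$$

which is a monic polynomial of degree $k$ in $u$. Both terms on the right of the previous equation are thus polynomials in $t$ whose coefficient of $t^{2m}$ is $P(a)$. Again $\langle P^2\rangle=0$, so $R=0$.

By the Cauchy–Binet formula, the expansion of $\det\varphi(a_ix_j)$ begins with $\Delta(a)\Delta(x)\prod_{p=0}^{N-1}\nu!/(p!\,(p+\nu)!)$. This fixes $Z/N!$ and proves (3.2). ∎

## 4. The planar expansion

Consider sequences of Hermitian matrices whose moments $\theta_p=\frac1N\mathrm{Tr}A^p$ and $\bar\theta_p=\frac1N\mathrm{Tr}B^p$ converge as $N\to\infty$. For a permutation $\rho$ of $n$ objects with $\#\rho=\ell$ cycles, of lengths $p_1,\dots,p_\ell$, write $\theta_\rho=\prod_i\theta_{p_i}$ and

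$$W_\rho=\frac{(2n+\ell-3)!}{(2n)!}\prod_{i=1}^{\ell}(-1)^{p_i+1}\,p_i\binom{2p_i}{p_i}.\tag{4.1}$$

A *diagram* of order $n$ is a triple $(\sigma,\tau,\pi)$. Here $\sigma,\tau\in\mathfrak S_n$, and $\pi$ is a partition of $\{1,\dots,n\}$ whose blocks are unions of cycles of $\sigma\tau$.

The pair $(\sigma,\tau)$ encodes a map with $n$ labelled edges. Its faces of the two colours are the cycles of $\sigma$ and of $\tau$, and its vertices are the cycles of $\sigma\tau$. Its components are the orbits of the group generated by $\sigma$ and $\tau$. The blocks of $\pi$ are the multi-vertices of [3].

Form a graph $\Gamma$ whose nodes are the components and the blocks. Each cycle of $\sigma\tau$ gives one link, joining the component and the block that contain it. The diagram is *planar* if every component has genus 0, and *minimally connected* if $\Gamma$ is a tree.

We prove the result of [3,12]: for each $n\ge1$, the coefficient of $s^{-n}$ in $N^{-2}\log I$ converges to

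$$F_n=\frac1{n!}\sum_{\substack{(\sigma,\tau,\pi)\ \text{planar,}\\ \text{minimally connected}}}\theta_\sigma\,\bar\theta_\tau\prod_{S\in\pi}W_{\sigma\tau|_S},\tag{4.2}$$

evaluated at the limiting moments. Forgetting the labels turns $1/n!$ into the symmetry factor $1/|\mathrm{Aut}|$ used in [3].

### 4.1. The external field integral

Let $\mathcal Z(J,K)=\int DU\,e^{N\mathrm{Tr}(UJ+U^\dagger K)}$. Put $Y=KJ$ and $\eta_p=\frac1N\mathrm{Tr}\,Y^p$, and give $\eta_p$ weight $p$.

By invariance under $U\to e^{i\alpha}U$, only terms of equal degree $n$ in $J$ and $K$ occur in $\mathcal Z$. For $K=J^\dagger$, such a term is an even symmetric polynomial in the singular values of $J$, hence a polynomial of weight $n$ in the $\eta_p$. This polynomial identity extends from $K=J^\dagger$ to all $K$. As formal series, therefore,

$$\mathcal Z=e^{N^2W^{(N)}},\qquad W^{(N)}=\sum_{n\ge1}\frac1{n!}\sum_{\rho\in\mathfrak S_n}W^{(N)}_\rho\,\eta_\rho ,\tag{4.3}$$

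where $W^{(N)}_\rho$ depends only on the cycle type of $\rho$ and is unique for $n\le N$. We first show that these coefficients converge.

Unitarity gives $\sum_k\partial^2\mathcal Z/\partial J_{ki}\partial K_{jk}=N^2\delta_{ij}\mathcal Z$. To apply the chain rule we use

$$\frac{\partial\,\mathrm{Tr}Y^p}{\partial J_{ki}}=p\,(Y^{p-1}K)_{ik},\qquad \frac{\partial\,\mathrm{Tr}Y^p}{\partial K_{jk}}=p\,(JY^{p-1})_{kj},\qquad \sum_k\frac{\partial (Y^{p-1}K)_{ik}}{\partial K_{jk}}=\sum_{q=0}^{p-1}(Y^{p-1-q})_{ij}\,\mathrm{Tr}Y^q .$$

With $h_p=p\,\partial W^{(N)}/\partial\eta_p$, the coefficient of $Y^{r-1}$ reads

$$h_r+\sum_{q\ge1}\eta_q\,h_{r+q}+\sum_{\substack{p+q=r\\ p,q\ge1}}\Big(h_ph_q+\frac q{N^2}\frac{\partial h_p}{\partial\eta_q}\Big)=\delta_{r1}.\tag{4.4}$$

This holds for the monomials in $\eta$ of weight at most $N-r$. Indeed, for diagonal $Y$ the functions $Y_{11},\eta_1,\dots,\eta_{N-1}$ are algebraically independent, so coefficients may be compared.

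Fix $n$, and take as unknowns the coefficients of weight $n-r$ in $h_r$, for $1\le r\le n$. The products $h_ph_q$ involve only smaller values of $n$. The terms $\eta_qh_{r+q}$ involve unknowns whose monomials have fewer factors. So (4.4) is a square linear system whose matrix is a fixed unitriangular matrix plus $O(N^{-2})$. By induction on $n$, all coefficients converge, and their limits form the unique solution of (4.4) without its $N^{-2}$ term.

From now on $W$ and $h_r$ denote the limits, and $h(y)=\sum_r h_ry^r$. Write $\int d\mu(y)$ for the formal linear map $y^q\mapsto\eta_q$, with $\eta_0=1$. The limiting equation is

$$\frac{h(y)^2}{y}+\int d\mu(y')\,\frac{h(y)-h(y')}{y-y'}=1 .\tag{4.5}$$

### 4.2. The vertex weights

Equation (4.5) is solved by the square-root ansatz of Brézin and Gross [13]. The resulting weights (4.1) are due to O'Brien and Zuber [14], and other derivations are in [12,15]. We check the solution by a single symmetrisation.

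Put $\xi_p=(-1)^{p+1}\binom{2p}{p}\eta_p$, and define formal series $\psi$ and $c$ by

$$\psi=1+\sum_{p\ge1}\xi_p\,\psi^{2p+1},\qquad c=\frac1{4\psi^2}.\tag{4.6}$$

Let $z,u,v$ stand for $\sqrt{c+y}$, $\sqrt{c+y'}$, $\sqrt{c+y''}$, each with constant term $\frac12$. By the binomial series, (4.6) says that $\int d\mu(y)/z=2$. We claim that

$$h(y)=\frac y2\int\frac{d\mu(y'')}{v\,(z+v)} .$$

Insert this expression in (4.5), using $y=z^2-c$ and $y'=u^2-c$. The left-hand side becomes

$$\iint d\mu(y')\,d\mu(y'')\;\frac{z^2-c+2u\Big(z+\dfrac{uv+c}{u+v}\Big)}{4uv\,(z+u)(z+v)} .$$

Everything except the factor $2u$ is symmetric in $u$ and $v$, so this factor may be replaced by $u+v$. The numerator then equals $(z+u)(z+v)$, and the integral is $\frac14\big(\int d\mu/u\big)^2=1$. The claim follows by uniqueness.

The same symmetrisation evaluates $\Omega=\sum_p p\,\eta_p\,\partial W/\partial\eta_p$:

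$$\Omega=\int h\,d\mu=\iint d\mu\,d\mu\;\frac{u^2-uv+v^2-c}{4uv}=\int d\mu(y)\sqrt{c+y}\;-c-\frac14 .$$

The last expression is stationary in $c$. Hence $\partial\Omega/\partial\eta_p=\binom{1/2}{p}c^{1/2-p}$, that is,

$$\frac{\partial\Omega}{\partial\xi_p}=\frac{\psi^{2p-1}}{2(2p-1)} .$$

Let $p_1+\dots+p_\ell=n$ with $\ell\ge2$. Lagrange inversion of (4.6) gives

$$\frac{\partial^\ell\Omega}{\partial\xi_{p_1}\cdots\partial\xi_{p_\ell}}\bigg|_{\xi=0}=\frac12\Big(\frac{d}{d\psi}\Big)^{\ell-2}\psi^{2n+\ell-3}\bigg|_{\psi=1}=n\,\frac{(2n+\ell-3)!}{(2n)!}.$$

The final value is also correct for $\ell=1$.

In weight $n$ we have $\Omega=nW$. By (4.3), the limit of $W^{(N)}_\rho$ is $\prod_i(p_i\,\partial/\partial\eta_{p_i})\,W$ at $\eta=0$. Therefore $W_\rho^{(N)}$ tends to the number $W_\rho$ of (4.1).

### 4.3. Counting powers of $N$

This step is the argument of [3], written with permutations as in [12] and with the exact weights $W_\rho^{(N)}$.

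Let $X$ be a complex Gaussian matrix with weight $e^{-N\mathrm{Tr}XX^\dagger}$. Integrating over $X$ first shows that $I=\mathbb E_X\,\mathcal Z(BX^\dagger,AX/s)$. Here $Y=AXBX^\dagger/s$, so for $\rho\in\mathfrak S_n$

$$\eta_\rho=s^{-n}N^{-\#\rho}\sum_{i_1,\dots,i_n}\ \sum_{j_1,\dots,j_n}\ \prod_{k=1}^n a_{i_k}X_{i_kj_k}\,b_{j_k}\overline{X_{i_{\rho(k)}j_k}} .$$

A Wick pairing matches the $k$-th factor $\overline X$ with the $\tau(k)$-th factor $X$, for some $\tau\in\mathfrak S_n$, and has weight $N^{-n}$. It forces $j$ to be constant on the cycles of $\tau$, and $i$ on those of $\sigma=\rho\tau^{-1}$. Expanding the exponential in (4.3) as a sum over set partitions, we obtain

$$I=\sum_{n\ge0}\frac{s^{-n}}{n!}\sum_{(\sigma,\tau,\pi)}N^{\chi}\,\theta_\sigma\bar\theta_\tau\prod_{S\in\pi}W^{(N)}_{\sigma\tau|_S},\qquad \chi=\#\sigma+\#\tau-\#(\sigma\tau)-n+2\,\#\pi ,$$

where $\#\pi$ is the number of blocks.

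The summand is multiplicative over the connected components of $\Gamma$. By the exponential formula, $\log I$ is the same sum restricted to $n\ge1$ and connected $\Gamma$.

If the map has $\kappa$ components and total genus $g$, Euler's relation is $\#\sigma+\#\tau+\#(\sigma\tau)-n=2\kappa-2g$. Thus

$$\chi=2\big(\kappa+\#\pi-\#(\sigma\tau)\big)-2g .$$

The bracket is the number of nodes of $\Gamma$ minus its number of links. For connected $\Gamma$ it is at most 1, with equality exactly for trees. So $\chi\le2$, with equality exactly for the planar, minimally connected diagrams. Each order contains finitely many diagrams, and their weights converge by sec. 4.2. This proves (4.2). ∎

*Example.* For the cycle types $[1]$, $[2]$, $[1^2]$, formula (4.1) gives $1,-1,1$. Each of the four pairs $(\sigma,\tau)$ in $\mathfrak S_2$ admits exactly one minimally connected diagram. Their sum is $F_2=\frac12(\theta_2-\theta_1^2)(\bar\theta_2-\bar\theta_1^2)$, in agreement with the table in [3].

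## 5. Summary

The determinant formula follows from the Jacobian (1.2) and from one coefficient of the identity (2.2). The same comparison of degrees gives the formulae for compact connected groups and for rectangular matrices.

The planar expansion has been proved coefficient by coefficient in $1/s$, which is the sense in which it is derived in [3]. We make no claim about the convergence of that series or about the limit $N\to\infty$ at fixed $s$. The connection with the Toda hierarchy, which [3] develops from (2.1), has not been revisited.
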